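# Optimal Rates for Learning Nash Equilibria of Black-Box Games under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a pure Nash equilibrium can be learned from $T$ noisy payoff queries when the utilities are independent Gaussian processes. Han, Zhang and Chen (2024) bound the Nash gap of the last query by $\tilde O(\sqrt{\gamma_T/T})$, where $\gamma_T$ is the maximum information gain, under an additional assumption on the trajectory of their algorithm. For Matérn and squared exponential priors we remove that assumption and determine the optimal rates up to logarithmic factors. Given that an equilibrium exists, the optimal expected gap is $T^{-\max\{1/2,\,1-1/\nu\}}$ for Matérn smoothness $\nu>1$, and $T^{-1}$ for the squared exponential kernel. The optimal cumulative gap, with every query charged, is $\sqrt T$. We also determine the trade-off between these two criteria. None of the exponents depends on the dimension or on the number of agents.

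## 1 Introduction

A pure Nash equilibrium (NE) is an action profile from which no agent gains by deviating alone. In a black-box game, an analyst must find one by proposing profiles and observing noisy payoffs. The natural loss of a profile $x$ is its Nash gap $f(x)$, the sum of the agents' best gains from deviating. This loss is never observed. Estimating $f(x)$ requires querying deviations from $x$, and those may be far from equilibrium.

Han, Zhang and Chen (2024) study this problem with Gaussian process (GP) utilities. Their main result (Theorem 2) gives $f(x^T)=\tilde O(\sqrt{\gamma_T/T})$ with high probability, on a finite discretization that contains an NE. It assumes nested confidence intervals. It also assumes that the best-response bounds computed inside the algorithm's region of interest (ROI) eventually equal those computed over the whole space. This second assumption sets aside the difficulty just described, since a profitable deviation need not resemble an equilibrium.

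**Our Results and Implications.** We keep their Bayesian model and their loss, and assume nothing about the trajectory. In the table, $d$ is the dimension of the joint action space and logarithms are omitted.

| Kernel | Final gap, Han et al. | Final gap, here | Cumulative gap, Han et al. (after a burn-in) | Cumulative gap, here (all rounds) |
|---|---|---|---|---|
| Matérn, $1<\nu\le2$ | $T^{-\nu/(2\nu+d)}$ | $T^{-1/2}$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{1/2}$ |
| Matérn, $\nu>2$ | $T^{-\nu/(2\nu+d)}$ | $T^{-1+1/\nu}$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{1/2}$ |
| Squared exponential | $T^{-1/2}$ | $T^{-1}$ | $T^{1/2}$ | $T^{1/2}$ |

For two agents with planar actions and $\nu=5/2$, the final gap improves from $T^{-5/18}$ to $T^{-3/5}$. One algorithm, with a parameter $\kappa$, has final gap $T^{-\kappa}$ and cumulative gap $T^\kappa$. Our entries in the table are the endpoints of this curve, and we prove that the whole curve is optimal. For $\nu\le1$ we approach the smallest possible gap at rate $T^{-1/2}$, whether or not an NE exists.

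Our bounds are in expectation, and they concern these two kernel families rather than arbitrary kernels. The hidden logarithmic factors depend on $d$.

## 2 Related Work

### 2.1 Bayesian optimization for games

Al-Dujaili et al. (2018) and Picheny et al. (2019) proposed GP methods for finding equilibria, without convergence rates. Besides Han et al. (2024), the closest work is Tay et al. (2023). They prove information-gain bounds for utilities in a reproducing kernel Hilbert space (RKHS). Their guarantee concerns a reported profile, which may differ from the queried one. Zhang, Simeone and Poor (2025) extend that method to multiple fidelities, and Abe et al. (2026) analyze Thompson sampling in zero-sum matrix games.

Better estimates of $\gamma_T$ cannot yield our rates, because its order is already known (Vakili et al., 2021; Janz et al., 2026). In the worst case over an RKHS ball, dependence on $\gamma_T$ is unavoidable even for one agent (Ma and Scarlett, 2026). Our improvement comes from the randomness of the prior.

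### 2.2 Other learning problems

For a single GP objective, $\tilde O(\sqrt T)$ regret was obtained by Scarlett (2018) in one dimension, by Wang et al. (2022) for Brownian motion, and by Iwazaki (2025) for sufficiently smooth kernels. There the queried payoff reveals the loss up to a constant, so no deviations need testing. The exponent $1-1/\nu$ is familiar from smooth, strongly convex optimization (Polyak and Tsybakov, 1990). Bubeck et al. (2009) studied the conflict between simple and cumulative regret.

We borrow several ideas. Filtering an ROI follows Han et al. Our elimination routine is in the style of Li and Scarlett (2022). Its analysis uses the information-gain arguments of Srinivas et al. (2010) and Vakili et al. (2021), applied on small cubes as in Janz et al. (2020) and Iwazaki (2025). Grill et al. (2018) counted near-maximizers of Brownian motion, and our counting arguments resemble isolation lemmas (Beier and Vöcking, 2006). Factorizing over agents is the classical way to count equilibria of random games (see Rinott and Scarsini, 2000). Our lower bound embeds a one-agent problem and uses two-point testing, as Scarlett (2018) does.

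## 3 Preliminaries and Problem Setup

There are $n$ agents. Agent $i$ has action set $\mathcal X_i=I^{d_i}$, where $I$ is $[0,1]$ or a dyadic grid $[0,1]\cap2^{-j}\mathbb Z$. Put $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_id_i$. For utilities $u_i$, define
$$g_i(x)=\max_{z\in\mathcal X_i}u_i(z,x_{-i})-u_i(x),\qquad f(x)=\sum_ig_i(x),\qquad f^*=\min_{\mathcal X} f.$$
Let $\mathcal N=\{f^*=0\}$ be the event that a pure NE exists.

In round $t$ the learner queries $x^t$ and observes each $u_i(x^t)$ with independent $N(0,\sigma^2)$ noise, where $\sigma>0$. The cumulative regret is $R_T=\sum_{t\le T}f(x^t)$.

Under a common prior $\mathcal{GP}(0,k)$, let $\mu_{i,t}$ be the posterior mean of $u_i$. Let $\sigma_t(x)$ and $\sigma_t(x,c)$ be the posterior standard deviations of $u_i(x)$ and $u_i(x)-u_i(c)$. The kernel has smoothness $\nu$, with $\nu=\infty$ for the squared exponential (SE) kernel. Set
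$$\alpha=\min\{\nu,2\},\quad \kappa_\nu=\max\{\tfrac12,1-\tfrac1\nu\},\quad b=\log T,\quad L=b^2,\quad\lambda=224L.$$

We write $|\cdot|$ for the maximum norm. Constants $C$ depend only on $d,k,\sigma$, and in particular not on the grid. The notation $A\lesssim B$ means $A\le Cb^CB$ for all $T\ge C$. A quantity is *negligible* if it is $O(T^{-m})$ for every $m$. A *dyadic* number is a power of two.

## 4 Algorithms

Let $h_0$ be the largest dyadic number at most $T^{-6/\min\{\nu,1\}}$. The algorithm works on $S=\prod_iS_i=\mathcal X\cap h_0\mathbb Z^d$, which has at most $T^C$ points. Put $S^h=\prod_iS_i^h=S\cap h\mathbb Z^d$ and
$$B_i(c,r)=\{(z,c_{-i})\in S:|z-c_i|\le r\}.$$
When the agent $i$ is clear, let $B[\eta]=\{x\in B:u_i(x)\ge\max_Bu_i-\eta\}$.

### 4.1 Estimating the Partial Maximum

**Probe$(i,c,B,\eta)$**, where $c\in B$. Set $V=B$, and let $J\ge0$ be the least integer with $2^J\eta\ge2b$. For $\theta=2^J\eta,2^{J-1}\eta,\dots,\eta$:

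1. While $b\max_{x\in V}\sigma_t(x,c)>\theta$, query a maximizer of $\sigma_t(\cdot)$ on $V\cup\{c\}$.
2. Keep in $V$ the points with $\mu_{i,t}(x)\ge\max_V\mu_{i,t}-3\theta$.

Return $V$ and $\hat D=\max_V\mu_{i,t}-\mu_{i,t}(c)$.

### 4.2 Using Higher Smoothness

When $\nu>2$, differences over short distances can be inferred from queries spread over a larger radius $s$. The next routine does this while avoiding directions in which the utility falls steeply.

**Smooth$(i,c,h)$.** Put $s=h^{1/\kappa-1}$, and let $V$ be the set returned by Probe$(i,c,B_i(c,s),3\lambda s^2)$. Call a coordinate of agent $i$ *free* if $V$ contains every point of $B_i(c,s)$ that differs from $c$ in that coordinate alone. Let $F$ consist of the points of $B_i(c,s)$ that agree with $c$ in all coordinates that are not free. Query maximizers of $\sigma_t$ on $F$ until $\sigma_t\le hs/b^2$ on $F$.

### 4.3 Refining the Region of Interest

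At resolution $h$, a deviation at distance $r$ is tested only to accuracy about $(hr)^{\alpha/2}$. This takes about $(hr)^{-\alpha}$ queries. We will show that each such query leaves the other agents with an average gap of about $r^\alpha$. Every distance therefore costs the same amount, $h^{-\alpha}$.

**Algorithm 1: Zooming On Nash Equilibria (ZONE).** The inputs are $T$ and $\kappa\in[1/2,\kappa_\nu]$. Let $h_*$ be the largest dyadic number with $h_*^\alpha\le T^{-\kappa}$. Set $A_1=S^1$, and let the other regions start empty.

For $h=1,\frac12,\dots,2h_*$ and each $c\in A_h$, carry out steps 1–3 for every agent $i$, and then step 4.

1. If $\kappa>1/2$, run Smooth$(i,c,h)$. In steps 2 and 3, intersect with $F$ every probed set whose radius is at most $s$.
2. For each dyadic $r\in[h,1]$, obtain $\hat D_{i,r}$ from Probe$(i,c,B_i(c,r),L(hr)^{\alpha/2})$.
3. Obtain $V_i$ from Probe$(i,c,B_i(c,2h)\cap S^{h/2},6Lh^\alpha)$. This call has radius $2h$.
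4. If $\hat D_{i,r}\le4L(hr)^{\alpha/2}$ for all $i,r$, add $\prod_i\{x_i:x\in V_i\}$ to $A_{h/2}$.

Each level may use $\lfloor(T-1)/\log_2(1/h_*)\rfloor$ queries. If level $h$ exhausts this budget, or if $h=h_*$ is reached, *commit*: draw $\hat x$ uniformly from $A_h$ and query it in every remaining round. If $A_h$ is empty, use any point of $S$.

## 5 Theoretical Results

**Assumption 1.** The utilities are independent samples of $\mathcal{GP}(0,k)$ on $[0,1]^d$. The kernel $k$ is a known Matérn or SE kernel with $k(0)=1$.

This is the sampling assumption of Han et al., specialized to the two standard kernel families.

Appendix A.1 defines an event $\mathcal E$ whose complement has negligible probability. The *shortfall* of a call for $(i,c)$ is the sum of $(u_i(c)-u_i(x^t))_+$ over its queries. A profile $c\in S^h$ is *$(h,\lambda')$-stable for $i$* if
$$u_i(z,c_{-i})-u_i(c)\le\lambda'\big(h\max\{h,|z-c_i|\}\big)^{\alpha/2}\qquad\text{for all }z\in S_i.$$
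Let $Z_h(\lambda')$ be the set of profiles in $S^h$ that are stable for every agent. We first describe the two routines.

**Lemma 1.** On $\mathcal E$ the following hold. The bounds on queries and shortfall also apply to interrupted calls.

(a) Each call Probe$(i,c,B,\eta)$ uses $\lesssim\eta^{-2}$ queries and has shortfall $\lesssim\eta^{-1}$. Its output satisfies
$$|\hat D-(\max_Bu_i-u_i(c))|\le\eta,\qquad B[\eta]\subseteq V\subseteq B[5\eta].$$

(b) Let $\kappa>1/2$ and $c\in Z_h(\lambda)$. Then Smooth$(i,c,h)$ uses $\lesssim(hs)^{-2}$ queries and has shortfall $\lesssim h^{-2}$. The subsequent calls of radius at most $s$ make no queries. Intersecting their sets with $F$ preserves $\max_Bu_i$, and in step 3 it preserves $B[\eta]$.

Next, the ROI contains only stable profiles and never loses an equilibrium.

**Lemma 2.** On $\mathcal E$, every level reached has $A_h\subseteq Z_h(\lambda)$. On $\mathcal E\cap\mathcal N$, it also has $A_h\ne\emptyset$.

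The central lemma says that stable profiles are few. It also says that, on average, an agent's gap stays small when the others move a short distance. Define
$$W_i(c,r)=\max_{z\in S_i}\big[u_i(z,c_{-i})-u_i(c)+L(r|z-c_i|)^{\alpha/2}\big],\qquad W=\sum_iW_i.$$

**Lemma 3.** For $L\le\lambda'\lesssim1$, dyadic $h\in[h_*,1]$ and $r\in[h,2]$,
$$\mathbb E|Z_h(\lambda')|\lesssim1,\qquad \mathbb E\sum_{c\in Z_h(\lambda')}W(c,r)\lesssim r^\alpha.$$

Together these give the main result.

**Theorem 1.** Under Assumption 1 with $\nu\in(1,\infty]$, we have $\mathbb P(\mathcal N)\ge1/C$. For every $\kappa\in[1/2,\kappa_\nu]$, ZONE satisfies
$$\mathbb E[f(x^T)\mid\mathcal N]\lesssim T^{-\kappa},\qquad\mathbb E[R_T\mid\mathcal N]\lesssim T^\kappa.$$

No algorithm improves these exponents under the same prior.

**Theorem 2.** Under Assumption 1 with $\nu\in(1,\infty]$ and $\mathcal X=[0,1]^d$, every algorithm satisfies:

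1. $\mathbb E[f(x^T)\mid\mathcal N]\gtrsim T^{-\kappa_\nu}$;
2. $T^\kappa\,\mathbb E[f(x^T)\mid\mathcal N]+T^{-\kappa}\,\mathbb E[R_T\mid\mathcal N]\gtrsim1$ for all $\kappa\in[1/2,1]$;
3. $\mathbb E[R_T\mid\mathcal N]\gtrsim\sqrt T$.

For $\nu\le1$ we have no lower bound on $\mathbb P(\mathcal N)$ that is uniform over grids, so we compete with $f^*$ instead.

**Theorem 3.** Under Assumption 1 with $\nu\in(0,1]$, the variant of ZONE in Appendix A.7 satisfies $\mathbb E[f(x^T)-f^*]\lesssim T^{-1/2}$.

**Remark.** Markov's inequality turns these upper bounds into bounds holding with probability $1-\delta$, at the price of a factor $1/\delta$. The bound of Han et al. depends on $\delta$ only logarithmically. Our improvement concerns the dependence on $T$ and the hypotheses.

## 6 Conclusions

Under independent Matérn ($\nu>1$) or SE priors, the optimal exponents for learning a pure equilibrium depend only on smoothness. Testing distant deviations coarsely is enough to attain them, even when every query is charged. The analysis is asymptotic, and we have not evaluated the algorithm experimentally. We leave open the sharp logarithmic factors, correlated utilities, and games without a pure NE when $\nu>1$.

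## References

- K. Abe, K. Ariu, P.-A. Wang (2026). Thompson sampling for learning in zero-sum games. arXiv:2610.18899.
- A. Al-Dujaili, E. Hemberg, U.-M. O'Reilly (2018). Approximating Nash equilibria for black-box games. arXiv:1804.10586.
- R. Beier, B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
- V. Bogachev (1998). *Gaussian Measures*. AMS.
- S. Bubeck, R. Munos, G. Stoltz (2009). Pure exploration in multi-armed bandits problems. *ALT*.
- J.-B. Grill, M. Valko, R. Munos (2018). Optimistic optimization of a Brownian. *NeurIPS*.
- M. Han, F. Zhang, Y. Chen (2024). No-regret learning of Nash equilibrium for black-box games via Gaussian processes. *UAI*; arXiv:2405.08318.
- S. Iwazaki (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
- D. Janz, A. Akhavan, A. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
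- D. Janz, D. Burt, J. González (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Z. Li, J. Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- C. Ma, J. Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- V. Picheny, M. Binois, A. Habbal (2019). A Bayesian optimization approach to find Nash equilibria. *J. Global Optim.*
- B. Polyak, A. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
- Y. Rinott, M. Scarsini (2000). On the number of pure strategy Nash equilibria in random games. *Games Econ. Behav.*
- J. Scarlett (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
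- S. Tay, Q. P. Nguyen, C. S. Foo, B. K. H. Low (2023). No-regret sample-efficient Bayesian optimization for finding Nash equilibria with unknown utilities. *AISTATS*.
- S. Vakili, K. Khezeli, V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Z. Wang, V. Tan, J. Scarlett (2022). Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.*
- Y. Zhang, O. Simeone, H. V. Poor (2025). Multi-fidelity Bayesian optimization for Nash equilibria with black-box utilities. arXiv:2505.11265.

## A Proofs

### A.1 Auxiliary Results

Let $u\sim\mathcal{GP}(0,k)$, let $\mathcal H$ be its RKHS, and let $p>0$ be its spectral density. For Matérn kernels, $p(\omega)\asymp(1+\|\omega\|)^{-2\nu-d}$, so $\|\cdot\|_{\mathcal H}\le C\|\cdot\|_{H^{\nu+d/2}(\mathbb R^d)}$. Sample paths are Hölder of order $\min\{\nu,1\}/2$, and they are $C^j$ for integers $j<\nu$.

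We use three standard facts about centered Gaussian measures (Bogachev, 1998).

- *Fernique:* almost surely finite measurable seminorms have Gaussian tails.
- *Support:* the support of the law is the closure of $\mathcal H$.
- *Cameron–Martin:* for $\psi\in\mathcal H$, the law of $u+\psi$ has density $\exp(\xi-\|\psi\|_{\mathcal H}^2/2)$ with respect to the law of $u$, where $\xi\sim N(0,\|\psi\|_{\mathcal H}^2)$.

**Shifts.** Under the shifted law, $\xi$ has mean $\|\psi\|_{\mathcal H}^2$. Splitting according to whether $\xi\le1$ gives, for measurable $\mathcal F$ and $\|\psi\|_{\mathcal H}\le1/b$,
$$\mathbb P(u+\psi\in\mathcal F)\le e\,\mathbb P(u\in\mathcal F)+\zeta,\qquad\zeta=e^{-b^2/8}.\tag{1}$$
The number $\zeta$ is negligible. The same inequality holds for a scalar Gaussian shifted by at most $1/b$ standard deviations.

**Bumps.** Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. There is a constant $K$ such that, for $\nu<\infty$, $s\le1$ and centers $x_j$ at mutual distance at least $2s$,
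$$\Big\|\sum_ja_j\phi\big((\cdot-x_j)/s\big)\Big\|_{\mathcal H}\le Ks^{-\nu}\|a\|_2.\tag{2}$$
Indeed, the supports are disjoint, so the $H^m$ norm is at most $C_ms^{d/2-m}\|a\|_2$ for each integer $m\ge0$. Interpolation gives (2).

After enlarging $K$, for every $x\in[0,1]^d$ and $r\le1$ there is a function $\phi_{x,r}$ with
$$\|\phi_{x,r}\|_{\mathcal H}\le K,\qquad\phi_{x,r}(x)-\phi_{x,r}(x')\ge r^\alpha\mathbf 1\{|x-x'|\ge r\}\quad\text{for }x'\in[0,1]^d.\tag{3}$$
For $\nu\le2$, take $r^\nu\phi((\cdot-x)/r)$. For $\nu>2$, take $Kk(\cdot-x)$, and use $1-k(v)=\int(1-\cos\omega\cdot v)\,p\ge|v|^2/C$ for $|v|\le1$.

**Polynomial approximation.** Let $\Phi(x)=e^{\mathrm i\omega\cdot x}\in L^2(p)$, viewed as a real Hilbert space. Then $\langle\Phi(x),\Phi(x')\rangle=k(x-x')$. For $\nu<\infty$, $q=\lfloor\nu\rfloor+1$ and $|x-x_0|\le s\le1$, put
$$P(x)=\mathbf 1\{s\|\omega\|\le1\}\,e^{\mathrm i\omega\cdot x_0}\sum_{j<q}\frac{(\mathrm i\omega\cdot(x-x_0))^j}{j!}.$$
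At each frequency, $|\Phi-P|\le C\min\{1,s\|\omega\|\}^q$, and each partial derivative of $\Phi-P$ has modulus at most $C\|\omega\|\min\{1,s\|\omega\|\}^{q-1}$. Integrating the squares against $p$ gives
$$\|\Phi-P\|\le Cs^\nu,\qquad\|\partial(\Phi-P)\|\le Cs^{\nu-1}\ \text{ if }\nu>1.\tag{4}$$
For SE, omit the indicator and take $q=\lceil b\rceil$. By the Gaussian moment bounds, both errors are at most $C(C/\sqrt q)^{q-2}$ on the whole cube, which is negligible.

**Lemma 4.** Let $\theta\ge T^{-2}$ and $U\subseteq S$. If $\nu<\infty$, suppose $U$ is covered by $\lesssim1$ cubes of side $\lesssim\theta^{1/\nu}$. In any sequence of at most $T$ queries, the number made at points of $U$ whose current posterior standard deviation exceeds $\theta$ is $\lesssim\theta^{-2}$.

*Proof.* We may assume $\theta\le1$. Subdivide the cubes and apply (4), or apply the global approximation for SE. This gives a subspace of dimension $D\lesssim1$ within distance $\epsilon$ of every $\Phi(x)$, $x\in U$, where $\epsilon^2=\sigma^2\theta^2/(2+2\sigma^2)$.

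Let $G$ be the Gram matrix of the $m$ queries in question. It is the sum of two positive semidefinite matrices, one of rank at most $D$ and trace at most $T$, the other of trace at most $m\epsilon^2$. Discarding all other queries only increases posterior variances. The chain rule for determinants therefore gives
$$\frac{m\theta^2}{1+\sigma^2}\le\log\det(I+\sigma^{-2}G)\le D\log(1+T/\sigma^2)+\frac{m\epsilon^2}{\sigma^2}.$$
The last term is half the left side, which proves the claim. ∎

**Lemma 5.** Let $\nu<\infty$, and fix $B\subseteq S$ and $\eta>0$. Except with negligible probability, uniformly in $B$ and $\eta$, the set $B[\eta]$ is covered by $7\cdot2^db^2$ cubes of side $s=(Kb\eta)^{1/\nu}$.

*Proof.* We may assume $s\le1$. Tile $\mathbb R^d$ by cubes of side $s$, and split them into $2^d$ classes by the parities of their indices. Consider the cubes $Q$ of one class that meet $B$. Let $x_Q$ be their centers, and put $\phi_Q=\phi((\cdot-x_Q)/s)$.

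By (2) and duality, $k-(b\eta)^2\sum_Q\phi_Q\otimes\phi_Q$ is positive semidefinite. On $S$ we may thus write $u=u'+b\eta\sum_Q\xi_Q\phi_Q$, with i.i.d. standard Gaussians $\xi_Q$ independent of $u'$. Given $u'$, the variables $M_Q=\max_{Q\cap B}u$ are independent Gaussians with standard deviation $b\eta$.

If the class has at most $b^2$ such cubes, we are done. Otherwise, conditionally on $u'$, choose $v$ with $\sum_Q\mathbb P(M_Q\ge v)=b^2$. Then $\max_QM_Q\ge v$ except with probability $e^{-b^2}$. The scalar form of (1) gives $\sum_Q\mathbb P(M_Q\ge v-\eta)\le3b^2$. By Chernoff's bound, at most $7b^2$ cubes have $M_Q\ge v-\eta$, except with probability $e^{-b^2}$. These include all cubes of the class that meet $B[\eta]$. ∎

**The event $\mathcal E$.** We require the following for every agent $i$.

- **(E1)** On the cube, $|u_i|\le b$, and $|u_i(x)-u_i(x')|\le T^{-2}$ whenever $|x-x'|\le h_0$. If $\nu>2$, the first partial derivatives are $b$-Lipschitz.
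- **(E2)** For $z,z'\in S_i$ and $y,y'\in S_{-i}$,
$$|u_i(z,y)-u_i(z',y)-u_i(z,y')+u_i(z',y')|\le L(|z-z'|\,|y-y'|)^{\alpha/2}.$$
- **(E3)** For $(z,y)\in S$ and dyadic $h\le1$, some $z'\in S_i^h$ has $|z-z'|\le h$ and $u_i(z',y)\ge u_i(z,y)-Lh^\alpha$.
- **(E4)** If $\nu\le1$, then $|u_i(x)-u_i(x')|\le L|x-x'|^\nu$ on $S$.
- **(E5)** At all times up to the commitment, and for all $x,c\in S$, the estimate $\mu_{i,t}(x)-\mu_{i,t}(c)$ is within $b\sigma_t(x,c)$ of $u_i(x)-u_i(c)$.
- **(E6)** If $\nu<\infty$, the covering in Lemma 5 holds for $B[10\theta]$, for every set $B$ and stage $\theta$ that a call of Probe could use.

Condition (E1) follows from Fernique's theorem, and (E5) from Gaussian posterior tails and a union bound. Condition (E6) concerns a deterministic family of at most $T^C$ pairs, so Lemma 5 applies.

For (E2), put $s^2=|z-z'|\,|y-y'|$. If $s>0$, the variance of the left side is at most
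$$C\int\min\{1,s\|\omega\|\}^4p(\omega)\,d\omega\le Cs^{2\alpha}\log(2/s)\le Cb\,s^{2\alpha}.\tag{5}$$
Condition (E3) is trivial if $S^h=S$. Otherwise write $z$ as a convex combination of the vertices of its $h$-cell. The interpolation error vanishes on affine functions, so its variance obeys (5) with $s=h$. Take $z'$ to be the best vertex. For (E4), the variance is at most $Cb|x-x'|^{2\nu}$. Union bounds show that $\mathbb P(\mathcal E^c)$ is negligible.

Since $f\le2\sum_i\|u_i\|_\infty$, Cauchy–Schwarz shows that $\mathcal E^c$ contributes negligibly to every expectation below. By (E1), restricting the game to $S$ changes $f|_S$ and $f^*$ by at most $2nT^{-2}$. **Except in A.6, we now use $g_i,f,f^*$ for the game on $S$**, while $\mathcal N$ keeps its original meaning. On $\mathcal E\cap\mathcal N$ there is $x^*\in S$ with $g_i(x^*)\le2T^{-2}$ for all $i$.

### A.2 Proof of Lemma 1

**(a)** At the end of the sampling in stage $\theta$, (E5) shows that $u_i(x)-u_i(c)$ is estimated within $\theta$ on $V$. By induction, elimination keeps $B[\eta]$ and leaves a subset of $B[5\theta]$. This proves the claims about the output.

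The first stage makes no queries, because $\sigma_t(x,c)\le2$. In a later stage, each query lies in $B[10\theta]\cup\{c\}$ and has posterior standard deviation above $\theta/(2b)$. By (E6) and Lemma 4, there are $\lesssim\theta^{-2}$ such queries. Each has shortfall at most $10\theta$. Summing over $\theta$ proves (a).

**(b)** Here $\alpha=2$ and $h\le s\le1$. For Matérn kernels, $\kappa\le1-1/\nu$ gives $s^{\nu-1}\le h$. Let $\Delta$ be the spacing of $S$. If $\Delta>s$, then $B_i(c,s)=\{c\}$. Otherwise, in each coordinate, $B_i(c,s)$ extends at least $s/2$ from $c$ on some side. By (E1), each partial derivative of $u_i$ varies by at most $2bs$ on the convex hull of $B_i(c,s)$.

*Coordinates that are not free.* For such a coordinate, some point $x=c+t\mathbf e$ of $B_i(c,s)$ lies outside $V$, where $0<t\le s$ and $\mathbf e$ is a signed coordinate vector. Stability and (a) give
$$u_i(x)<u_i(c)+\lambda hs-3\lambda s^2\le u_i(c)-2\lambda s^2.$$
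Hence $\partial_{\mathbf e}u_i<-\lambda s$ throughout the convex hull.

Put $h'=\max\{h,\Delta\}\le s$. If $c-h'\mathbf e$ were feasible, it would gain more than $\lambda hh'$, contradicting stability. Since $c$ lies on the grid of spacing $h'$, it must be on the boundary in direction $-\mathbf e$.

Consequently, resetting the non-free coordinates of any $x\in B_i(c,s)$ to those of $c$ gives $x'\in F$ with $u_i(x')\ge u_i(x)+\lambda s|x-x'|$. This map sends each probed set of radius at most $s$ into itself, so the maxima are preserved. In step 3, any $x\notin F$ has $|x-x'|\ge h/2$. It loses at least $\lambda h^2/2>6Lh^2$, so $B[\eta]\subseteq F$.

*Cost.* Along a free coordinate, utilities differ by at most $15\lambda s^2$ over a segment of length at least $s/2$, unless $F=\{c\}$. That partial derivative is therefore $\lesssim s$ in absolute value on the convex hull. So $u_i(c)-u_i(x)\lesssim s^2$ on $F$.

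For Matérn kernels, $s\le(hs)^{1/\nu}$. For either kernel, Lemma 4 thus bounds the number of queries on $F$ by $\lesssim(hs)^{-2}$. Their shortfall is $\lesssim h^{-2}$. By (a), the initial Probe obeys the same two bounds.

*No further queries.* Let $\eta_0=hs/b^2$. After Smooth we have $\sigma_t\le\eta_0$ on $F$. With the contraction
$$\Pi=\Big(I+\sigma^{-2}\sum_{j\le t}\Phi(x^j)\otimes\Phi(x^j)\Big)^{-1/2},$$
we have $\sigma_t(x)=\|\Pi\Phi(x)\|$ and $\sigma_t(x,c)=\|\Pi(\Phi(x)-\Phi(c))\|$. We claim that
$$\sigma_t(x,c)\le Ch|x-c|\qquad\text{for }x\in F.\tag{6}$$
Take $P$ and $q$ from A.1 with center $c$. The approximation error is at most $Chs$, and the derivative error is at most $Ch$. Also $q^2\eta_0\le Chs$.

If $\Delta>s/(4q^2)$, then for $x\ne c$ we have $\sigma_t(x,c)\le2\eta_0\le8q^2\eta_0|x-c|/s$, which gives (6).

Otherwise, consider a maximal grid segment of $F$ along a free coordinate. Let $M$ be the supremum of $\|\Pi P\|$ on its convex hull, and let $\epsilon_0$ be the approximation error. Markov's inequality says that a polynomial of degree at most $q$, bounded by $M$ on an interval of length $\ell$, has derivative at most $2q^2M/\ell$ there. It extends to Hilbert-valued polynomials by duality. Thus the derivative of $\Pi P$ is at most $4q^2M/s$.

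Comparing with the nearest grid point gives $M\le\eta_0+\epsilon_0+M/2$. The derivative of $\Pi\Phi$ along the segment is therefore at most $8q^2(\eta_0+\epsilon_0)/s+Ch\le Ch$. Here $q$ is constant for Matérn kernels, and $\epsilon_0$ is negligible for SE. Joining $c$ to $x$ along at most $d$ such segments proves (6).

A call of radius $r\le s$ has $\eta\ge Lhr\ge Cbhr$. By (6), it makes no queries. ∎

### A.3 Proof of Lemma 2

**Stability.** By (E1), $A_1\subseteq Z_1(\lambda)$. Suppose $A_h\subseteq Z_h(\lambda)$, so that Lemma 1 applies. Let $c'$ be added by $c\in A_h$. Fix $i$ and $z\in S_i$, and put $h'=h/2$ and $m=\max\{h',|z-c_i'|\}$.

Let $r$ be the least dyadic number at least $\max\{h,|z-c_i|\}$. Since $|c-c'|\le2h$, we have $r\le\min\{1,10m\}$. Step 4 and Lemma 1 give
$$u_i(z,c_{-i})-u_i(c)\le5L(hr)^{\alpha/2},\qquad u_i(c)-u_i(c_i',c_{-i})\le30Lh^\alpha.$$
Add these, and use (E2) to replace $c_{-i}$ by $c'_{-i}$:
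$$u_i(z,c'_{-i})-u_i(c')\le5L(hr)^{\alpha/2}+30Lh^\alpha+L(2hm)^{\alpha/2}\le(100+120+4)L(h'm)^{\alpha/2}.$$
Thus $c'\in Z_{h'}(\lambda)$.

**Nonemptiness.** On $\mathcal E\cap\mathcal N$, define $c_i^h$ by applying (E3) to $(x_i^*,x_{-i}^*)$. Then $|c^h-x^*|\le h$. For $h\ge h_*$ we have $2T^{-2}\le Lh^\alpha$, so $c_i^h$ is a $2Lh^\alpha$-best response to $x^*_{-i}$. We show by induction that $c^h\in A_h$. This is clear for $h=1$.

By (E2),
$$u_i(z,c^h_{-i})-u_i(c^h)\le2Lh^\alpha+L(h|z-c_i^h|)^{\alpha/2}.$$
So the true gain at radius $r\ge h$ is at most $3L(hr)^{\alpha/2}$, and $c^h$ passes step 4.

Next, $|c^{h/2}-c^h|\le3h/2$. For $|z-c_i^h|\le2h$, (E2) gives
$$u_i(z,c^h_{-i})-u_i(c_i^{h/2},c^h_{-i})\le2Lh^\alpha+L(4h^2)^{\alpha/2}\le6Lh^\alpha.$$
Hence $(c_i^{h/2},c^h_{-i})\in V_i$ for every $i$, and $c^{h/2}\in A_{h/2}$. ∎

### A.4 Proof of Lemma 3

Let $\pi_i(c_i)$ be the probability that $c$ is $(h,\lambda')$-stable for $i$. By stationarity, it does not depend on $c_{-i}$.

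**Counting stable profiles.** Fix $i$ and $y\in S^h_{-i}$. For $z\in S_i^h$, put
$$\psi_z=\sum_{r=2^j\Lambda h\le1,\ j\ge0}3\lambda'(h/r)^{\alpha/2}\phi_{(z,y),r}.$$
Its norm is at most $C\lambda'\Lambda^{-\alpha/2}$. Choose $1\le\Lambda\lesssim1$ so that this is at most $1/b$.

Suppose $(z,y)$ is stable for $i$. Let $|z'-z|\in[r,2r)$, with $r$ as in the sum. Moving from $z$ to $z'$ raises $u_i$ by at most $2\lambda'(hr)^{\alpha/2}$. By (3), it lowers $\psi_z$ by at least $3\lambda'(hr)^{\alpha/2}$. So every maximizer of $(u_i+\psi_z)(\cdot,y)$ on $S_i$ lies within $\Lambda h$ of $z$.

Let $z^*$ be the lexicographically first maximizer of $u_i(\cdot,y)$ on $S_i$. By (1),
$$\sum_{z\in S_i^h}\pi_i(z)\le\sum_{z\in S_i^h}\big[e\,\mathbb P(|z^*-z|\le\Lambda h)+\zeta\big]\le e(2\Lambda+1)^{d_i}+|S|\zeta\lesssim1.\tag{7}$$
Independence of the utilities gives $\mathbb E|Z_h(\lambda')|=\prod_i\sum_z\pi_i(z)\lesssim1$.

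**Near ties are rare.** Fix $c$ and $i$. Let $\mathcal S$ be the set of utility functions for which $c$ is stable for $i$. For each $\rho=2^jr\le1$ with $j\ge0$, define
$$Y_\rho=\max_{z\in S_i:\ \rho\le|z-c_i|<2\rho}u_i(z,c_{-i})-u_i(c),\qquad a_\rho=2\lambda'(r\rho)^{\alpha/2},$$
omitting empty shells. On $\mathcal S$ we have $Y_\rho\le a_\rho$. Splitting the maximum in $W_i$ into these shells and the set $|z-c_i|<r$ gives, on $\mathcal S$,
$$W_i(c,r)\le2\lambda'r^\alpha+\sum_\rho2a_\rho\mathbf 1\{Y_\rho\ge-a_\rho\}.\tag{8}$$

Let $\mathcal F=\mathcal S\cap\{Y_\rho\ge-a_\rho\}$ and $\psi=3a_\rho\rho^{-\alpha}\phi_{c,\rho}$. By (3), adding $\psi$ preserves stability and lowers $Y_\rho$ by at least $3a_\rho$. The sets $\mathcal F+j\psi$, $j=0,1,\dots$, are therefore disjoint subsets of $\mathcal S$.

For $0\le j\le\lfloor\rho^\alpha/(3Kba_\rho)\rfloor$, inequality (1) gives $\mathbb P(\mathcal F)\le e\,\mathbb P(\mathcal F+j\psi)+\zeta$. Averaging over these $j$ yields
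$$\mathbb P(\mathcal F)\le3eKb\,a_\rho\rho^{-\alpha}\pi_i(c_i)+\zeta.$$
Now $a_\rho^2\rho^{-\alpha}=4\lambda'^2r^\alpha$, and there are $O(b)$ shells. So (8) gives
$$\mathbb E[W_i(c,r)\mathbf 1_{\mathcal S}]\lesssim r^\alpha\pi_i(c_i)+\zeta.$$
By independence, stability for the other agents contributes the factor $\prod_{j\ne i}\pi_j(c_j)$. Sum over $c$ and $i$ using (7). The negligible terms are absorbed because $r^\alpha\ge1/(4T)$. ∎

### A.5 Proof of Theorem 1

**Existence.** Since $p$ is positive and continuous, $\mathcal H$ contains the averages of $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ over small balls of frequencies. Hence $\mathcal H$ is dense in $C^j([0,1]^d)$, and the prior has full support there for integers $j<\nu$.

Let $\mathcal D$ be the event that, for every agent $j\ge2$, all partial derivatives of $u_j$ in its own coordinates are at most $-1$ on the cube. Full support in $C^1$ gives $\mathbb P(\mathcal D)\ge1/C$. On $\mathcal D$, action $0$ is dominant for these agents, and a best response of agent 1 completes an NE. Thus $\mathcal D\subseteq\mathcal N$.

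**Loss of a query.** On $\mathcal E$, let $x\in B_i(c,r)$. For $j\ne i$, (E2) gives $g_j(x)\le W_j(c,r)$. Also $g_i(x)=g_i(c)+u_i(c)-u_i(x)$ and $g_i(c)\le W_i(c,r)$. Hence
$$f(x)\le W(c,r)+(u_i(c)-u_i(x))_+.\tag{9}$$

**Regret before commitment.** By Lemmas 1 and 2, a call of radius $r$ at level $h$ uses $\lesssim(hr)^{-\alpha}$ queries and has shortfall $\lesssim h^{-\alpha}$. This includes Smooth, with $r=s$. Fix the level, the agent and the call, and sum over candidates. By (9) and Lemma 3, the expected regret on $\mathcal E$ is
$$\lesssim\mathbb E\sum_{c\in Z_h(\lambda)}\big[(hr)^{-\alpha}W(c,r)+h^{-\alpha}\big]\lesssim h^{-\alpha}.$$
There are $O(b)$ calls per candidate and $O(b)$ levels. The total is $\lesssim h_*^{-\alpha}\le4T^\kappa$.

**The committed profile.** On $\mathcal E$, each candidate at level $h$ uses $\lesssim h^{-\alpha/\kappa}$ queries. For $\kappa=1/2$ this follows from Lemma 1(a). For $\kappa>1/2$, only Smooth and calls of radius above $s$ make queries, and $(hs)^{-2}=h^{-2/\kappa}$.

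If the budget is exhausted at level $h$, it follows that
$$|A_h|\gtrsim Th^{\alpha/\kappa}.\tag{10}$$
On $\mathcal E\cap\mathcal N$, (10) also holds when the algorithm reaches $h_*$, since $|A_{h_*}|\ge1\ge Th_*^{\alpha/\kappa}$.

The event $\mathcal E\cap\mathcal N$ does not depend on the final uniform draw. Using (10), then $f(c)\le W(c,h)$, and then Lemma 3,
$$\mathbb E[f(\hat x)\mathbf 1_{\mathcal E\cap\mathcal N}]\lesssim\sum_{h\ge h_*}\frac{h^{-\alpha/\kappa}}{T}\,\mathbb E\sum_{c\in Z_h(\lambda)}W(c,h)\lesssim\sum_{h\ge h_*}\frac{h^{\alpha(1-1/\kappa)}}{T}\lesssim T^{-\kappa}.\tag{11}$$
We have $x^T=\hat x$, and the rounds after commitment add $\lesssim T^{1-\kappa}\le T^\kappa$ to the regret. Adding the discretization error and the contribution of $\mathcal E^c$, and dividing by $\mathbb P(\mathcal N)$, completes the proof. ∎

### A.6 Proof of Theorem 2

**Reduction.** Fix $(u_2,\dots,u_n)$ in $\mathcal D$. For a possible value $w$ of $u_1$, let $f_w$ be the Nash gap, and put
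$$M(w)=\max_zw(z,0),\qquad\Gamma_w(z)=M(w)-w(z,0).$$
On $\mathcal D$ we have $\sum_{j\ge2}g_j(x)\ge|x_{-1}|$. If $w$ is $C$-Lipschitz, then $\Gamma_w(x_1)\le g_1(x)+2C|x_{-1}|$. Hence
$$\Gamma_w(x_1)+|x_{-1}|\le Cf_w(x).\tag{12}$$

**Parameters.** We prove part 1, and part 2 for $\nu>2$, by one argument with the following choices.

| Case | $s$ | $\tau$ | $\ell(w)$ |
|---|---|---|---|
| Part 1, Matérn | $T^{-1/(2\nu)}$ | $s^{\nu-1}/b^2$ | $\mathbb E_wf_w(x^T)$ |
| Part 1, SE | $1$ | $T^{-1/2}$ | $\mathbb E_wf_w(x^T)$ |
| Part 2, $\nu>2$ | $1$ | $T^{-\kappa/2}$ | $\mathbb E_w[f_w(x^T)+\tau^4R_T]$ |

Put $a=(\tau/(2L))^{1/(\alpha-1)}$ and $\epsilon=\tau a$. Then $La^\alpha=\epsilon/2$ and $a=o(s)$. In part 1, $\epsilon\gtrsim T^{-\kappa_\nu}$. In part 2, $T^{-\kappa}\lesssim\epsilon\le\tau^2$.

Let $\chi(v)=v_{(1)}\phi(v)$ for Matérn kernels and $\chi(v)=v_{(1)}k(v)$ for SE, where $v_{(1)}$ is the first scalar coordinate. For $\bar x$ in a grid of spacing $a/b$ in $[0,1]^{d_1}\times\{0\}$, define
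$$\psi_{\bar x}(x)=\tau s\,\chi((x-\bar x)/s).$$
This function is $C\tau$-Lipschitz, is bounded by $C\tau s$, and vanishes at $\bar x$. For Matérn kernels its RKHS norm is at most $C\tau s^{1-\nu}$, by the proof of (2). For SE the norm is at most $C\tau$, because $\chi$ is a multiple of a derivative of $k$. In every case, $\|\psi_{\bar x}\|_{\mathcal H}\le1/b$.

**A set of base utilities.** Let $\mathcal G$ be a small fixed ball around $-\|x_1-\frac12\mathbf 1\|_2^2$, in $C^1$ if $\nu\le2$ and in $C^2$ otherwise. It has positive probability. Each $w\in\mathcal G$ is $C$-Lipschitz, and $w(\cdot,0)$ has a maximizer $z_w\in[\frac14,\frac34]^{d_1}$. If $\nu>2$, then also $\Gamma_w(z)\ge|z-z_w|^2/2$.

Let $\mathbf e$ be the first coordinate vector. Second differences with step $a\mathbf e$ obey the variance bound (5) at scale $a$. By a union bound over $S$ and (E1), we may remove a negligible set from $\mathcal G$ and assume
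$$\Gamma_w(z_w+a\mathbf e)+\Gamma_w(z_w-a\mathbf e)\le La^\alpha=\epsilon/2.$$

**Two nearby games.** Fix $w\in\mathcal G$, choose $\bar x$ within $a/b$ of $(z_w,0)$, and put $w_\pm=w\pm\psi_{\bar x}$. Since $a=o(s)$, we have $\pm\psi_{\bar x}(z_w\pm a\mathbf e,0)=(1+o(1))\epsilon$. Therefore
$$M(w_\pm)\ge M(w)+\epsilon/4.\tag{13}$$
It follows that $\Gamma_{w_+}+\Gamma_{w_-}\ge\epsilon/2$ everywhere. By (12), $f_{w_+}+f_{w_-}\ge\epsilon/C$ everywhere.

If $\nu>2$, then
$$\Gamma_{w_\pm}(z)\ge\tfrac12|z-z_w|^2-C\tau|z-z_w|\ge\tfrac14|z-z_w|^2-C\tau^2.\tag{14}$$
All maximizers of $w_\pm(\cdot,0)$ lie within $\Lambda a$ of $\bar x_1$, for some $\Lambda\lesssim1$. For $\nu>2$ this follows from (14) and $\tau\lesssim a$. For $\nu\le2$, (13) places them in the support of $\psi_{\bar x}$, and $s\lesssim a$.

By the chain rule, the divergence between the laws of the two histories is
$$\mathrm{KL}=\frac2{\sigma^2}\,\mathbb E_{w_+}\sum_t\psi_{\bar x}(x^t)^2.$$
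In part 1 this is at most $CT\tau^2s^2\le C$. In part 2, (12) and (14) give $|x-\bar x|^2\le C(f_{w_+}(x)+\tau^2)$, so
$$\mathrm{KL}\le C\tau^2\,\mathbb E_{w_+}R_T+CT\tau^4.$$
Since $T\tau^4\le1$, either $\ell(w_+)\ge\tau^2$ or $\mathrm{KL}\le C$.

The Bretagnolle–Huber inequality states that $\int\min\{dP,dQ\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Together with $f_{w_+}+f_{w_-}\ge\epsilon/C$, it gives $\max_\pm\ell(w_\pm)\ge\epsilon/C_0$ in every case, for a constant $C_0$.

**Averaging over the prior.** Let $\mathcal B=\{w':\ell(w')\ge\epsilon/C_0\}$. Let $\mathcal B_{\bar x}$ consist of those $w'\in\mathcal B$ for which all maximizers of $w'(\cdot,0)$ lie within $\Lambda a$ of $\bar x_1$. Each function belongs to $\lesssim1$ of these sets. We have shown that each $w\in\mathcal G$ has $w\pm\psi_{\bar x}\in\mathcal B_{\bar x}$ for some sign and some $\bar x$. By (1),
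$$\mathbb P(\mathcal G)\le2\sum_{\bar x}\big[e\,\mathbb P(\mathcal B_{\bar x})+\zeta\big]\lesssim\mathbb P(\mathcal B)+T^C\zeta.$$
So $\mathbb P(\mathcal B)\gtrsim1$, and $\mathbb E\,\ell(u_1)\gtrsim\epsilon$ uniformly on $\mathcal D$. Integrating over $\mathcal D\subseteq\mathcal N$ proves part 1, and part 2 for $\nu>2$. For $\nu\le2$, part 2 follows from part 1.

For part 3, modify the algorithm so that its last query repeats a uniformly chosen earlier one. In terms of the original regret, the new expected final gap is at most $\mathbb E[R_T\mid\mathcal N]/(T-1)$, and the expected regret at most doubles. Apply part 2 with $\kappa=1/2$. ∎

### A.7 Proof of Theorem 3

Here $\alpha=\nu$. Keep the levels, budgets and commitment rule of ZONE with $\kappa=1/2$, and replace steps 1–4 as follows. For $c\in A_h$, let $\hat f(c)$ be the sum over $i$ of the values returned by Probe$(i,c,B_i(c,1),Lh^\nu)$. Keep $c$ if $\hat f(c)\le\min_{A_h}\hat f+4nLh^\nu$. Let $A_{h/2}$ consist of the points of $S^{h/2}$ within $2h$ of a kept point.

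On $\mathcal E$, each candidate uses $\lesssim h^{-2\nu}$ queries, and $|\hat f-f|\le nLh^\nu$. By (E4), $|f(x)-f(x')|\le2nL|x-x'|^\nu$. Induction shows that a point of $S^h$ nearest to a fixed minimizer of $f$ belongs to $A_h$ and is kept. Kept points then have $f\le f^*+8nLh^\nu$, and their children have $f\le f^*+12nLh^\nu$. Thus, with $\epsilon=24nLh^\nu$,
$$\emptyset\ne A_h\subseteq N_h:=\{c\in S^h:f(c)\le f^*+\epsilon\}.$$

We claim that $\mathbb E[|N_h|\mathbf 1_{\mathcal E}]\lesssim1$. Put $s=(2Kb\epsilon)^{1/\nu}$, so that $s\lesssim h$. If $s>1$, then $|S^h|\lesssim1$ and the claim holds. Assume $s\le1$.

Profiles with $g_i(c)\le Ls^\nu+2\epsilon$ for all $i$ belong to $Z_h(\lambda')$ for some $\lambda'\lesssim1$. Lemma 3 counts them.

Suppose instead that $c\in N_h$ has $g_i(c)>Ls^\nu+2\epsilon$ for some $i$, and that (E4) holds. Add $\psi=2\epsilon\,\phi((\cdot-c)/s)$ to $u_i$. By (2), its norm is at most $1/b$. After this shift, deviations from $c$ by less than $s$ gain at most $Ls^\nu$, and all other deviations gain $2\epsilon$ less than before. So the new value of $f(c)$ is at most the old $f^*$ minus $\epsilon$. At points outside the support of $\psi$, the loss does not decrease. Every new minimizer therefore lies within $s$ of $c$.

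Let $x^\circ$ be the lexicographically first minimizer of $f$. By (1), applied conditionally on the other utilities, this second case has probability at most $e\,\mathbb P(|x^\circ-c|\le s)+\zeta$. The sum over $c$ and $i$ is at most $en(2s/h+1)^d+n|S|\zeta\lesssim1$. This proves the claim.

Inequality (10) now holds on $\mathcal E$ at the level of commitment. As in (11),
$$\mathbb E[(f(\hat x)-f^*)\mathbf 1_{\mathcal E}]\lesssim\sum_{h\ge h_*}\frac{h^{-2\nu}}{T}\,h^\nu\,\mathbb E[|N_h|\mathbf 1_{\mathcal E}]\lesssim T^{-1/2}.$$
The discretization error and the contribution of $\mathcal E^c$ are $O(T^{-2})$. ∎
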